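\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Multi-marginal optimal transport problems with no solution concentrated on countably many graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the multi-marginal Monge-Kantorovich problem for the Coulomb cost in $\R^3$ need not have a solution concentrated on countably many graphs. For every number $n\geq 4$ of electrons, we construct a bounded, compactly supported density for which the symmetric solution is unique and any countable union of graphs over the first variable carries at most $3/n$ of the mass of any solution. For every $n\geq 3$, the construction gives a density all of whose solutions have Hausdorff dimension at least $10/3$. These results follow from a local theorem for general costs in dimension $d\geq 3$. Under an open condition on the mixed second derivatives at one point, there are bounded densities whose unique optimal plan has dimension at least $d+1/3$, and has non-atomic conditional measures over all but three of the variables. Apart from a nowhere dense set of mixed Hessians, the condition is also necessary.
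\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be open subsets of $\R^d$, equipped with Borel probability measures $\mu_1,\dots,\mu_n$, and write $\Pi(\mu_1,\dots,\mu_n)$ for the set of probability measures on their product having these marginals. For a cost function $c$, this paper is concerned with the minimizers in
\[
\inf\Big\{\int c(x_1,\dots,x_n)\,d\gamma;\ \gamma\in\Pi(\mu_1,\dots,\mu_n)\Big\}.\qquad\qquad (MK)
\]
We ask to what extent one variable determines the others under an optimal plan, when all of the marginals are absolutely continuous.

Under the twist on splitting sets condition of Kim and Pass \cite{KP}, it determines them completely: the solution is unique and lies on a graph over $x_1$. For $n\geq3$ many costs of interest violate this condition, and it is natural to allow several graphs instead. Moameni \cite{Mo} gave weaker conditions under which finitely or countably many graphs suffice. Moameni and Pass \cite{MP} then proved that, on compact spaces, countably many suffice whenever the off diagonal part $g$ of the Hessian of $c$ has signature $(nd-d,d,0)$. This hypothesis had been introduced in \cite{P1}, where it was shown to force solutions to be $d$-dimensional. They also proved that finitely many graphs suffice in dimension one for the Coulomb cost $\sum_{i<j}|x_i-x_j|^{-1}$, even with unequal marginals.

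The Coulomb cost on $\R^3$, with equal marginals, describes the strong interaction limit of density functional theory \cite{BDG,CFK}. There, the existence of a solution on one graph is the ansatz of strictly correlated electrons \cite{SGS}. It is valid for two electrons \cite{BDG,CFK}, and for any number of electrons on the line \cite{CDD}. For radial densities, Pass \cite{P2} found solutions of dimension greater than $d$; these are produced by rotations, and do not exclude other solutions of a simpler form. Gerolin, Kausamo and Rajala \cite{GKR} disproved the ansatz for the repulsive harmonic cost, and a recent preprint of OpenAI \cite{OAI} disproves it for three electrons in $\R^3$, with a smooth density. In both counterexamples, however, every solution lies on four graphs. They leave open the possibility that the structure found in \cite{MP} persists in $\R^3$, so that in some optimal state the position of one electron leaves only countably many choices for the others.

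We show that this is false for every $n\geq4$ (Theorem \ref{coulomb}). For the bounded density we construct, and for \emph{every} optimal plan, the following holds with probability $1-3/n$: given the position of the first electron, the law of the remaining ones has Hausdorff dimension at least $1/3$. Already for $n=3$, no optimal plan charges any set of dimension less than $10/3$. Analogous statements hold for all inverse power interactions in all dimensions $d\geq3$.

The phenomenon does not depend on any symmetry of the cost. It occurs near any point at which $g$ can be completed, by a choice of diagonal blocks, to a positive semi-definite matrix whose kernel has dimension $d+1$ and is in general position (Theorem \ref{main}). The resulting optimal plans are unique. The matrices $g$ with this property form an open set, and outside its closure solutions are locally $d$-rectifiable and lie on countably many graphs (Proposition \ref{converse}). For three marginals we make the condition explicit, and find that it is generically the negation of the signature condition of \cite{P1,MP}.

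Fractal optimizers have been seen before. Di Marino, Gerolin and Nenna \cite{DGN} found one among the many solutions of a repulsive harmonic problem. Gladkov, Kolesnikov and Zimin \cite{GKZ} showed that the Sierpi\'nski tetrahedron solves a problem on the cube with three prescribed planar projections; that solution is a graph, of the same dimension as its marginals. Our local model has the geometry of their problem, with additional coordinates which are common to the three projections. Losert \cite{Lo} showed that extremal doubly stochastic measures need not be concentrated on measurable graphs. Our construction uses anisotropic boxes like those of self-affine carpets \cite{Mc}, and prescribes the jets of the potentials on cells separated by thin gaps, in the spirit of Alberti's Lusin type theorem \cite{Al}. Two auxiliary devices, the elimination of variables by quadratic potentials and the use of the Coulomb singularity to pass to equal marginals, also appear in \cite{OAI}.

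Our densities are discontinuous. We do not know whether they can be replaced by continuous ones, or by ones whose square root is in $H^1$. We also leave open whether countably many graphs always suffice for three electrons, or in the plane.

Section 2 introduces the differential condition and proves that it is open. In Section 3 we state the general theorem, discuss its sharpness and apply it to the Coulomb cost. The general theorem is proved in Section 4.

\section{Definitions and preliminaries}

Throughout, $d\geq3$ and $n\geq3$. We write $\pi_i$ for the projection of $(\R^d)^n$ onto its $i$th factor, and $|D|$ for the Lebesgue measure of $D\subset\R^d$. For $\gamma\in\Pi(\mu_1,\dots,\mu_n)$, we let $\gamma^{i,a}$ be the conditional measure of $\gamma$ given $x_i=a$. A \emph{graph over $x_i$} is the graph of a Borel map from $X_i$ to the product of the other spaces.

\begin{definition}
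For a finite measure $\nu$, we write $\dim\nu\geq\alpha$ if $\nu$ vanishes on every Borel set of Hausdorff dimension less than $\alpha$.
\end{definition}

By the mass distribution principle, this holds if $\sup_x\nu(B(x,r))\leq r^{\alpha-o(1)}$ as $r\to0$. If $\dim\gamma^{i,a}\geq\alpha>0$ for $\mu_i$-a.e.\ $a$, then these measures have no atoms, and so $\gamma$ vanishes on every graph over $x_i$.

We will certify optimality by a strict version of the splitting sets of \cite{KP}.

\begin{definition}
A compact set $S\subset X_1\times\dots\times X_n$ is a \emph{strict splitting set} if there are continuous functions $u_i:\pi_i(S)\to\R$ such that
\[
\sum_{i=1}^n u_i(x_i)\leq c(x_1,\dots,x_n)\qquad\text{on }\pi_1(S)\times\dots\times\pi_n(S),
\]
with equality exactly on $S$.
\end{definition}

\begin{remark}\label{unique}
Integrating this inequality shows that a probability measure $\gamma$ on $S$ is optimal for its marginals, and that every optimal plan with these marginals is concentrated on $S$. If $\pi_1$ is injective on $S$, then $\gamma$ is the only optimal plan.
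\end{remark}

For a symmetric matrix $H$ we write $H[v]=v\cdot Hv$. If $H$ is made up of $d\times d$ blocks, $\off(H)$ is obtained by replacing the diagonal blocks by zero. Let $\mathcal G$ be the space of symmetric $nd\times nd$ matrices whose diagonal blocks vanish. As in \cite{P1,MP}, we associate to the cost the matrix
\[
g(x)=\off\big(D^2c(x)\big)\in\mathcal G,\qquad\text{with blocks } g_{ij}=D^2_{x_ix_j}c\quad(i\neq j).
\]

\begin{definition}\label{flex}
A subspace $K\subset(\R^d)^n$ of dimension $d+1$ is \emph{in general position} if the following hold.
\begin{enumerate}
\item Each $\pi_i$ maps $K$ onto $\R^d$, so that $K\cap\ker\pi_i$ is a line, spanned by a vector $e_i$.
\item The vectors $e_1,e_2,e_3$ are linearly independent, and $e_j\notin\spn(e_1,e_2,e_3)$ for $4\leq j\leq n$.
\end{enumerate}
A symmetric matrix $H$ is \emph{flexible} if $H\geq0$ and $\ker H$ is such a subspace. We set
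\[
\mathcal F=\{\off(H);\ H\text{ is flexible}\}\subset\mathcal G.
\]
\end{definition}

General position is a Zariski open condition on $K$. It is satisfied by the image of $\R^{d+1}$ under the map whose $i$th component deletes the coordinate numbered $\min(i,4)$. It therefore holds on an open dense subset of the Grassmannian.

\begin{lemma}\label{stable}
Let $\bar H$ be flexible and $\bar g=\off(\bar H)$. There is a smooth map $g\mapsto H(g)$, defined near $\bar g$ in $\mathcal G$, such that $H(g)$ is flexible, $\off(H(g))=g$ and $H(\bar g)=\bar H$. In particular, $\mathcal F$ is open.
\end{lemma}

\textbf{Proof.} Let $K=\ker\bar H$. The symmetric matrices near $\bar H$ of the same rank form a manifold, all of whose elements are flexible. Its tangent space at $\bar H$ consists of the quadratic forms vanishing on $K$. It suffices to show that $\off$ maps this tangent space onto $\mathcal G$, for then $\off$ has a smooth local right inverse.

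Complete $e_1,e_2,e_3$ to a basis of $K$. Any quadratic monomial in the associated coordinates omits the $i$th coordinate for some $i\leq3$, and is then a quadratic function of $\pi_i v$. Hence every quadratic form on $K$ is the restriction of a block diagonal form. Given $g'\in\mathcal G$, choose a block diagonal $D$ with $D[v]=g'[v]$ on $K$. Then $g'-D$ is a tangent vector, and $\off(g'-D)=g'$. \hfill$\square$

\section{Solutions which charge no graph}

Our general result is the following.

\begin{theorem}\label{main}
Let $c$ be of class $C^3$ near $\bar x$, and assume that $g(\bar x)\in\mathcal F$. Then every neighbourhood of $\bar x$ contains a strict splitting set $S$, on which $\pi_1,\pi_2,\pi_3$ are injective, and which carries a probability measure $\gamma$ with the following properties.
\begin{enumerate}
\item The marginals $\mu_1,\dots,\mu_n$ of $\gamma$ have bounded densities, and $\gamma$ is the unique solution of $(MK)$ for these marginals.
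\item $\dim\gamma\geq d+\frac13$.
\item For $4\leq j\leq n$ we have $\dim\gamma^{j,a}\geq\frac13$ for $\mu_j$-a.e.\ $a$. In particular, $\gamma$ vanishes on every graph over $x_j$.
\end{enumerate}
\end{theorem}

When $n\geq4$, relabelling the variables gives unique solutions which charge no graph over the first one. The proof occupies Section \ref{construction}. We first examine the hypothesis, and then verify it for the Coulomb cost.

\subsection{Sharpness of the differential condition}

Since $\mathcal F$ is open, its boundary is nowhere dense in $\mathcal G$. Away from this boundary, Theorem \ref{main} and the next result give a local dichotomy.

\begin{proposition}\label{converse}
Let $c$ be of class $C^2$ near $\bar x$, and assume that $g(\bar x)\notin\overline{\mathcal F}$. There are balls $B_i$ centred at $\bar x_i$ such that, for any absolutely continuous marginals supported in them, every optimal plan is concentrated on a $d$-rectifiable set, and on countably many graphs over each variable.
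\end{proposition}

\textbf{Proof.} We first note that $\off(H)\in\overline{\mathcal F}$ whenever $H\geq0$ and $\dim\ker H>d$. Indeed, after conjugating $H$ by a rotation close to the identity, its kernel contains a subspace $K$ in general position. Adding a small positive multiple of the orthogonal projection onto $K^\perp$ then makes it flexible.

Choose closed balls $B_i$ on whose product $g\notin\overline{\mathcal F}$, and let $\gamma$ be optimal. By Kantorovich duality \cite{Ke}, there are functions $u_i$ on $B_i$ with $\sum u_i=c$ $\gamma$-a.e.\ and
\[
u_i(x_i)=\inf_{x_j\in B_j,\ j\neq i}\Big\{c(x)-\sum_{j\neq i}u_j(x_j)\Big\}.
\]
They are semi-concave. By Alexandrov's theorem, $\gamma$ is concentrated on the set $\Gamma$ of interior points $x$ at which $\sum u_i=c$ and each $u_i$ has a second order Taylor expansion. At such a point the Hessian $H$ of $c-\sum u_i$ satisfies $H\geq0$ and $\off(H)=g(x)$, so $\dim\ker H\leq d$. All limits of secant directions of $\Gamma$ at $x$ lie in $\ker H$. There are therefore a coordinate projection $L:\R^{nd}\to\R^d$ and an integer $m$ such that
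\[
|x'-x|\leq m|L(x'-x)|\qquad\text{for all }x'\in\Gamma\text{ with }|x'-x|\leq 1/m .
\]
Sort the points of $\Gamma$ according to $(L,m)$, and cut each class into pieces of diameter at most $1/m$. On each piece $L$ has a Lipschitz inverse, so $\Gamma$ is covered by countably many Lipschitz images of compact $d$-dimensional cubes. By the area formula, each image meets $\{x_i=a\}$ in a finite set for almost every $a$. After removing a null set of values of $x_i$, the Lusin-Novikov theorem decomposes their union into countably many graphs over $x_i$. \hfill$\square$\\

For three marginals with invertible blocks $g_{ij}$, the signature condition is equivalent to negative definiteness of the symmetric part of
\begin{equation}\label{A}
A=g_{12}\,g_{32}^{-1}\,g_{31};
\end{equation}
see \cite{P1,MP}. Almost every $g$ which violates it belongs to $\mathcal F$.

\begin{proposition}\label{three}
Let $n=3$, and let $g\in\mathcal G$ have invertible blocks $g_{ij}$, $i\neq j$. If $A\neq A^T$ and $a\cdot Aa>0$ for some $a\in\R^d$, then $g\in\mathcal F$.
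\end{proposition}

\textbf{Proof.} Membership in $\mathcal F$ is unaffected by linear changes of the individual variables. We may thus assume that $g_{12}=g_{13}=-I$ and $g_{23}=B:=(A^T)^{-1}$. The set $\{v;\ v\cdot Bv>0\}$ is open and contains $A^Ta$, so it contains a vector $v$ with $Bv\neq B^Tv$. Let
\[
P=\frac{Bv\otimes Bv}{v\cdot Bv}+M\Big(I-\frac{v\otimes v}{|v|^2}\Big),\qquad D=B-P .
\]
For large $M$, the matrix $P$ is positive definite and $\ker D=\R v$. Let $w$ span $\ker D^T$. As $D^Tv=(B^T-B)v\neq0$, the vectors $v$ and $w$ are independent. Let $J$ be the orthogonal projection onto $w^\perp$, which is the range of $D$. Choose $\lambda>0$ with $I-\lambda D$ invertible, and set
\[
H[x]=P^{-1}\big[x_1-P(x_2+x_3)\big]+\lambda^{-1}|Jx_2+\lambda Dx_3|^2 .
\]
Then $H\geq0$ and $\off(H)=g$. The kernel is parametrized by $(x_3,t)\in\R^d\times\R$ through
\[
x_2=tw-\lambda Dx_3,\qquad x_1=P\big(tw+(I-\lambda D)x_3\big),
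\]
so it has dimension $d+1$ and all three projections are onto. We have $e_2=(Pv,0,v)$ and $e_3=(Pw,w,0)$. Their first components are independent while that of $e_1$ is zero, so $e_1,e_2,e_3$ are independent. \hfill$\square$

\subsection{Application: the Coulomb cost with $n$ marginals}

Fix $\beta>0$, let $h(\xi)=|\xi|^{-\beta}$, and consider on $(\R^d)^n$ the cost
\begin{equation}\label{riesz}
c(x_1,\dots,x_n)=\sum_{1\leq i<j\leq n}h(x_i-x_j).
\end{equation}
The physical case is $d=3$, $\beta=1$.

\begin{proposition}\label{generic}
For the cost \eqref{riesz}, we have $g(x)\in\mathcal F$ on an open dense set of configurations $x$.
\end{proposition}

\textbf{Proof.} Openness follows from Lemma \ref{stable}. We prove density in three steps.\\

{\it Step 1. Three particles.} With $\nu_{ij}=(x_i-x_j)/|x_i-x_j|$, the block
\[
g_{ij}=-D^2h(x_i-x_j)=\beta|x_i-x_j|^{-\beta-2}\big(I-(\beta+2)\,\nu_{ij}\otimes\nu_{ij}\big)
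\]
is invertible. Since $d\geq3$, there is a nonzero vector orthogonal to $\nu_{12},\nu_{13},\nu_{23}$, and it is an eigenvector of the matrix \eqref{A} with positive eigenvalue. If $x_1=0$ and $x_2,x_3$ are the first two standard basis vectors, then $g_{12}$ and $g_{31}$ are diagonal, and the entries of $A$ satisfy $A_{12}=(\beta+1)^2A_{21}\neq0$. By analyticity, $A\neq A^T$ for a dense set of triples.

Fix such a triple, and let $g'$ be its three marginal matrix. Proposition \ref{three} gives a flexible $H'$ with $\off(H')=g'$. Let $K=\ker H'$, with vectors $e_1,e_2,e_3$ as in Definition \ref{flex}. If $n=3$ we are done.\\

{\it Step 2. The field at a further point.} For $v\in K$ and $a\notin\{x_1,x_2,x_3\}$, put
\[
\varphi_v(a)=-\sum_{i=1}^3 \nabla h(a-x_i)\cdot v_i,\qquad G_av=\nabla\varphi_v(a)=-\sum_{i=1}^3D^2h(a-x_i)v_i .
\]
We claim that, for a dense set of points $a$, the map $G_a:K\to\R^d$ is onto and is injective on $\spn(e_1,e_2,e_3)$. Each property fails on the zero set of an analytic function on the connected set $\R^d\setminus\{x_1,x_2,x_3\}$, so it is enough to show that each holds somewhere.

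Take $a=x_1+r\xi$, with $\xi\neq0$ and $r\to0^+$. Then $r^{\beta+2}G_a\to-D^2h(\xi)\pi_1$, which is onto. This gives the first property.

For the second, choose a basis $v,v'$ of $\spn(e_2,e_3)$ with $v_1,v_1'$ orthonormal. After a rotation, $v_1$ and $v_1'$ are the first two standard basis vectors. The function $\varphi_{e_1}$ is analytic across $x_1$. It is not constant, since it is unbounded near $x_2$ or $x_3$. Let $f\neq0$ be the homogeneous term of lowest degree in the expansion of $\varphi_{e_1}(x_1+\xi)-\varphi_{e_1}(x_1)$. After rescaling, $G_av$, $G_av'$ and $G_ae_1$ converge to the gradients at $\xi$ of
\[
f_1=\frac{\xi^1}{|\xi|^{\beta+2}},\qquad f_2=\frac{\xi^2}{|\xi|^{\beta+2}},\qquad f .
\]
The first two gradients are independent at every $\xi\neq0$, because $D^2h(\xi)$ is invertible. If all three were dependent everywhere, $f$ would be constant along any smooth curve on which $f_1$ and $f_2$ are constant.

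Write $\xi=(\xi',\xi'')\in\R^2\times\R^{d-2}$, and suppose $\xi''\neq0$. One such curve through $\xi$ is
\[
t\mapsto\Big(t^{\beta+2}\xi',\ \sqrt{t^2|\xi|^2-t^{2\beta+4}|\xi'|^2}\ \frac{\xi''}{|\xi''|}\Big),\qquad 0<t\leq1 .
\]
It tends to the origin as $t\to0$, so we would have $f(\xi)=0$ whenever $\xi''\neq0$. This contradicts $f\neq0$ and proves the claim.\\

{\it Step 3. The remaining particles.} Choose distinct points $x_4,\dots,x_n$ in the dense set of Step 2. Let $G=(g_{ji})_{j\geq4,\,i\leq3}$, whose $j$th block row acts on $K$ as $G_{x_j}$. For large $\lambda$, the matrix $\Lambda=\lambda I+(g_{jj'})_{j,j'\geq4}$ is positive definite, and Lemma \ref{stable} provides flexible three marginal matrices $H'_\lambda\to H'$ with
\[
\off(H'_\lambda)=g'-\off(G^T\Lambda^{-1}G).
\]
The form $H[(v,w)]=H'_\lambda[v]+\Lambda[w+\Lambda^{-1}Gv]$ is non-negative and satisfies $\off(H)=g(x)$. Its kernel is $\{(v,-\Lambda^{-1}Gv);\ v\in\ker H'_\lambda\}$. Since $\lambda\Lambda^{-1}\to I$, Step 2 shows that this kernel is in general position for large $\lambda$. \hfill$\square$

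\begin{theorem}\label{coulomb}
Let $d\geq3$, $n\geq3$, and let $c$ be the cost \eqref{riesz}. There is a probability measure $\mu$ on $\R^d$, with bounded and compactly supported density, such that $(MK)$ with all marginals equal to $\mu$ has finite value and exactly one permutation symmetric solution. Moreover, every solution $\gamma'$, symmetric or not, has the following properties.
\begin{enumerate}
\item $\dim\gamma'\geq d+\frac13$.
\item $\dim(\gamma')^{1,a}\geq\frac13$ for all $a$ in a set of $\mu$-measure $1-3/n$.
\end{enumerate}
In particular, any countable union of graphs over $x_1$ has $\gamma'$-measure at most $3/n$, and for $n\geq4$ no solution is concentrated on countably many such graphs.
\end{theorem}

\textbf{Proof.} Take a configuration $\bar x$ of distinct points with $g(\bar x)\in\mathcal F$, and put $M=c(\bar x)+1$. Choose $r$ so small that the balls $B_i=B(\bar x_i,r)$ are disjoint, $c\leq M$ on their product, and $(2r)^{-\beta}>2nM$. Theorem \ref{main} gives $S\subset B_1\times\dots\times B_n$, splitting functions $u_i$, and a measure $\gamma$ with marginals $\mu_i$.

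If $x,x'\in S$, replacing $x_i$ by $x_i'$ in the splitting inequality shows that $u_i(x_i')-u_i(x_i)\leq M$. By adding constants with sum zero, we may arrange that all the $u_i$ equal $c/n$ at one point of $S$. Then $u_i\leq2M$ everywhere.

Let $\mu=\frac1n\sum_i\mu_i$, and define $u$ on $Y=\bigcup_i\pi_i(S)$ by $u=u_i$ on $\pi_i(S)$. A point of $Y^n$ either has one coordinate in each ball, or has two coordinates in the same ball, in which case $c>2nM$. Hence $\sum_iu(x_i)\leq c(x)$ on $Y^n$, with equality exactly on the disjoint union of the sets $\sigma(S)$, where $\sigma$ runs over the permutations of the coordinates. It follows that
\[
\gamma_{\rm sym}=\frac1{n!}\sum_\sigma\sigma_\#\gamma\in\Pi(\mu,\dots,\mu)
\]
is optimal, and that any solution has the form $\gamma'=\sum_\sigma\sigma_\#\gamma_\sigma$, for measures $\gamma_\sigma$ on $S$.

Adding the $n$ marginals of $\gamma'$ and restricting to $B_1$ gives $(\pi_1)_\#\sum_\sigma\gamma_\sigma=\mu_1$. As $\pi_1$ is injective on $S$, we obtain $\sum_\sigma\gamma_\sigma=\gamma$. If $\gamma'$ is symmetric, the $\gamma_\sigma$ are all equal, so $\gamma'=\gamma_{\rm sym}$. In general $\gamma'\leq n!\,\gamma_{\rm sym}$, which proves assertion 1.

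The same domination holds for the conditional measures given $x_1=a$. For $\mu$-a.e.\ $a\in B_j$, the measure $(\gamma_{\rm sym})^{1,a}$ is an average of permuted copies of $\gamma^{j,a}$. Since $\mu(\bigcup_{j\geq4}B_j)=1-3/n$, assertion 2 follows. \hfill$\square$

\section{Construction of the splitting set}\label{construction}

We now prove Theorem \ref{main}. The idea is as follows. On the kernel of a flexible matrix there are coordinates $(s,y,t)\in\R\times\R^{d-1}\times\R$ in which each of the first three variables records $s$ together with a shifted copy of $y$. When $s$ is nearly constant, each of the other variables records $(y,t)$. We cut the range of $s$ into thin slabs and give each slab a height $t$. Slabs with the same height are told apart by $x_1,x_2,x_3$, but overlap in the other variables. Repeating this at all scales produces a Cantor set over almost every value of $x_j$, $j\geq4$. Because the cells are disjoint in the first three variables, the splitting functions can be corrected on each cell separately. On a cell of size $R$ the corrections are of order $R^3$. This allows slabs of width close to $R^{3/2}$, and accounts for the exponent $1/3$.

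\subsection{Reduction to three marginals}

Let $\bar H$ be flexible, with $\off(\bar H)=g(\bar x)$. From now on we write points as $(x,z)$, where $x=(x_1,x_2,x_3)$ and $z=(x_4,\dots,x_n)$, and we put $\bar x=(\bar p,\bar z)$. The index $i$ runs over $1,2,3$, and $j$ over indices at least $4$.

Suppose that $n\geq4$. The block $\bar H_{zz}$ is positive definite, since a vector $(0,w)\in\ker\bar H$ is a multiple of both $e_1$ and $e_2$. Choose quadratic polynomials $u_j$ such that $c-\sum_ju_j$ has $z$-gradient zero and $z$-Hessian $\bar H_{zz}$ at $\bar x$. For $x$ near $\bar p$, this function is strictly convex in $z$ on a fixed product of small balls. By the implicit function theorem, its unique minimizer there is a $C^2$ function $Z(x)=(Z_j(x))_j$, with $Z(\bar p)=\bar z$. Let $\tilde c(x)$ be the minimum value. Then $D\tilde c(x)=D_xc(x,Z(x))$, so $\tilde c$ is $C^3$.

At $\bar p$ we have $DZ=-\bar H_{zz}^{-1}\bar H_{zx}$. The Schur complement $\tilde H=\bar H_{xx}-\bar H_{xz}\bar H_{zz}^{-1}\bar H_{zx}$ satisfies
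\[
\tilde H\geq0,\qquad\off(\tilde H)=\off\big(D^2\tilde c(\bar p)\big),\qquad\ker\bar H=\{(v,DZ(\bar p)v);\ v\in\ker\tilde H\}.
\]
Thus $\tilde H$ is flexible for three marginals. Identifying the two kernels, we choose a hyperplane $W\subset\ker\tilde H$ which contains $e_1,e_2,e_3$ and none of the $e_j$. Each $DZ_j(\bar p)$ maps $W$ isomorphically onto $\R^d$. Finally, if $\tilde S$ is a strict splitting set for $\tilde c$ close to $\bar p$, then
\begin{equation}\label{lift}
S=\{(x,Z(x));\ x\in\tilde S\}
\end{equation}
is one for $c$, because $c-\sum_ju_j\geq\tilde c$, with equality only at $z=Z(x)$.

If $n=3$, we take $\tilde c=c$, $\tilde H=\bar H$, $S=\tilde S$, and any hyperplane $W\subset\ker\bar H$ containing $e_1,e_2,e_3$. In this case $j$ takes the single value $4$, and $Z_4:(\R^d)^3\to\R^d$ is an auxiliary linear map which is injective on $W$.

We next introduce the coordinates. By Lemma \ref{stable}, for $p$ in a small closed ball $U$ about $\bar p$ there are flexible matrices $H_p$, Lipschitz in $p$, with $H_{\bar p}=\tilde H$ and $\off(H_p)=\off(D^2\tilde c(p))$. Put $K_p=\ker H_p$. In $\R^{d-1}$, let
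\[
b_1=-(1,1,\dots,1),\qquad b_2=0,\qquad b_3=(1,2,\dots,d-1).
\]
The three vectors $(0,-b_i,1)\in\R\times\R^{d-1}\times\R$ are independent, as $d\geq3$. After shrinking $U$, we can therefore choose isomorphisms $E_p:\R^{d+1}\to K_p$, Lipschitz in $p$, which send $(0,-b_i,1)$ into $K_p\cap\ker\pi_i$, and for which $E_{\bar p}(\{s=0\})=W$. The formulas
\begin{equation}\label{frame}
\pi_iE_p(s,y,t)=P_{i,p}(s,\,y+tb_i),\qquad DZ_j(p)E_p(0,y,t)=Q_{j,p}(y,t)
\end{equation}
define $d\times d$ matrices $P_{i,p}$ and $Q_{j,p}$. Shrinking $U$ again, these are Lipschitz in $p$ and have bounded inverses, and for some $\kappa>0$,
\begin{equation}\label{coercive}
H_p[v]\geq4\kappa\,\dist(v,K_p)^2 .
\end{equation}
Since $D^2\tilde c(p)-H_p$ is block diagonal, there are quadratic polynomials $q_i^p$, determined up to additive constants with sum zero, such that
\begin{equation}\label{taylor}
\tilde c(x)-\sum_iq_i^p(x_i)=\tfrac12H_p[x-p]+O(|x-p|^3),\qquad x,p\in U .
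\end{equation}

\subsection{A tree of boxes}

For integers $k$, set
\[
R_k=2^{-2k^3},\qquad\tau_k=2^{-18k^2}R_k,\qquad\sigma_k=2^{18k^2}R_k^{3/2},\qquad\eta_k=2^{18k^2}R_k,
\]
and $\theta_k=1+2^{-k}$, $\delta_k=2^{-k-2}$, so that $\theta_k-\theta_{k+1}=2\delta_k$. The numbers $\sigma_k,R_k,\tau_k$ will be the scales in $s,y,t$ respectively. Write $a_k\ll a_k'$ if $a_k/a_k'\to0$. Since $R_{k+1}=2^{-6k^2+O(k)}R_k$, we have
\begin{equation}\label{scales1}
R_k^2\ll\eta_kR_k\ll\delta_k\sigma_{k+1},\qquad\sigma_k\ll\delta_k\tau_{k+1},\qquad\tau_k\ll\delta_kR_{k+1},\qquad\eta_k^2\ll R_k,
\end{equation}
and
\begin{equation}\label{scales2}
\varepsilon_k:=R_k^3+\eta_{k+1}R_{k+1}^2\ \ll\ \min\big\{\delta_k\eta_kR_{k+1}^2,\ \delta_k^2\sigma_{k+1}^2\big\}.
\end{equation}
Indeed, after division by $R_k^3$, the left side of \eqref{scales2} is $2^{O(k)}$, while the two terms on the right are $2^{6k^2+O(k)}$ and $2^{18k^2+O(k)}$.

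We use only the levels $k\geq k_0$. Constants implied by $O(\cdot)$ do not depend on $k$, $k_0$ or $p$, and $k_0$ is taken large in terms of them.

Divide each of the intervals $\theta_k[-\sigma_k,\sigma_k]$, $\theta_k[-R_k,R_k]$ and $\theta_k[-\tau_k,\tau_k]$ into equal subintervals, of lengths $2\theta_k\sigma_{k+1}$, $2\theta_kR_{k+1}$ and $2\theta_k\tau_{k+1}$ respectively. This is possible because all the scales are powers of two. Call the sets of midpoints $I_k^s$, $I_k^y$ and $I_k^t$. Then $\#I_k^s=m_k\,\#I_k^t$, where
\[
m_k=\frac{\tau_{k+1}/\sigma_{k+1}}{\tau_k/\sigma_k}
\]
is a positive integer. Fix any bijection
\[
I_k^s\to I_k^t\times\{1,\dots,m_k\},\qquad s\mapsto\big(T_k(s),\omega_k(s)\big).
\]

We build a tree whose nodes are points of $U$. The root is $\bar p$, and has level $k_0$. To a node $p$ of level $k$ we attach the boxes
\begin{align*}
A_i(p)&=p_i+\theta_kP_{i,p}\big([-\sigma_k,\sigma_k]\times[-R_k,R_k]^{d-1}\big),\\
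A_j(p)&=Z_j(p)+\theta_kQ_{j,p}\big([-R_k,R_k]^{d-1}\times[-\tau_k,\tau_k]\big),
\end{align*}
and the coordinates $(s_i,y_i)=P_{i,p}^{-1}(x_i-p_i)$. By \eqref{frame}, the differences $s_i-s_{i'}$ and the quantities
\[
\lambda^l(x)=l\,y_1^l-(l+1)\,y_2^l+y_3^l,\qquad l=1,\dots,d-1,
\]
are linear functions of $x-p$ which vanish on $K_p$.

The children of $p$ are indexed by $(s,y)\in I_k^s\times(I_k^y)^{d-1}$. Given such an index, put $t=T_k(s)$ and define $\zeta,w\in K_p^\perp$ by
\begin{equation}\label{zeta}
\zeta\cdot(x-p)=2\sum_ly^l\lambda^l(x),\qquad H_pw=-\eta_k\zeta .
\end{equation}
The corresponding child is
\[
p'=p+E_p(s,y,t)+w,
\]
and its \emph{label} is $\omega_k(s)$. We have $|w|=O(\eta_kR_k)$ and $|p'-p|=O(R_k)$. Consequently all nodes, and all products $A_1(p)\times A_2(p)\times A_3(p)$, lie within $O(R_{k_0})$ of $\bar p$. In particular they lie in $U$.

\begin{lemma}\label{nest}
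With this notation,
\begin{align*}
P_{i,p}^{-1}\big(A_i(p')-p_i\big)&\subset(s,y)+(\theta_k-\delta_k)\big([-\sigma_{k+1},\sigma_{k+1}]\times[-R_{k+1},R_{k+1}]^{d-1}\big),\\
Q_{j,p}^{-1}\big(A_j(p')-Z_j(p)\big)&\subset(y,t)+(\theta_k-\delta_k)\big([-R_{k+1},R_{k+1}]^{d-1}\times[-\tau_{k+1},\tau_{k+1}]\big).
\end{align*}
\end{lemma}

\textbf{Proof.} The matrices $P_{i,p}^{-1}P_{i,p'}$ and $Q_{j,p}^{-1}Q_{j,p'}$ equal $I+O(R_k)$. Replacing them by $I$ moves the points of the boxes by $O(R_k^2)$. For the centres, \eqref{frame} and Taylor's formula for $Z_j$ give
\begin{align*}
P_{i,p}^{-1}(p_i'-p_i)&=(s,\,y+tb_i)+O(\eta_kR_k),\\
Q_{j,p}^{-1}\big(Z_j(p')-Z_j(p)\big)&=(y,t)+O(\sigma_k+\eta_kR_k+R_k^2).
\end{align*}
In the first inclusion, the total error is thus $O(\eta_kR_k)$ in $s$ and $O(\tau_k)$ in $y$. In the second it is $O(\sigma_k)$. By \eqref{scales1}, each error is less than $\delta_k$ times the corresponding scale of level $k+1$. Since $\theta_{k+1}+\delta_k=\theta_k-\delta_k$, the result follows. \hfill$\square$\\

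The boxes are therefore nested along each branch of the tree. For $i\leq3$, the boxes $A_i(p)$ of distinct nodes of level $k$ are disjoint, and their distance is at least a constant multiple of $\delta_k\sigma_k$. Two children of one node with the same label have different values of $(y,t)$, so their boxes $A_j$ are disjoint. Call the sequence of labels leading from the root to a node its \emph{word}. We conclude that
\begin{equation}\label{words}
\text{distinct nodes with the same word have disjoint boxes }A_j .
\end{equation}

Define the compact set
\[
\tilde S=\bigcap_{k\geq k_0}\ \bigcup_{p\text{ of level }k}A_1(p)\times A_2(p)\times A_3(p).
\]
Its points are the limits of the infinite branches. Any one of the coordinates $x_1,x_2,x_3$ of such a point determines the branch, so $\pi_1,\pi_2,\pi_3$ are injective on $\tilde S$. Let $\tilde S(p)$ be the set of limits of branches through $p$. By nesting and continuity, $Z_j(\tilde S(p))\subset A_j(p)$.

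\subsection{The splitting functions}

Fix a node $p$ of level $k$. Let $\psi$ be the piecewise affine function on $\theta_k[-R_k,R_k]$ which interpolates $r\mapsto r^2$ at the endpoints of the subintervals. It is convex, and has slope $2r$ on the subinterval with midpoint $r$. Using the coordinates attached to $p$, define functions on $A_1(p)$, $A_2(p)$, $A_3(p)$ by
\[
\psi_1^p=\sum_ll\,\psi(y_1^l),\qquad\psi_2^p=-\sum_l(l+1)\psi(y_2^l),\qquad\psi_3^p=\sum_l\psi(y_3^l).
\]
They are all $O(R_k^2)$. Their sum will penalize triples taken from different children. The next lemma shows that on a single child it has the same effect as the shift $w$.

\begin{lemma}\label{match}
The additive constants in the polynomials $q_i^p$ can be chosen so that, for every node $p$ of level $k$ and every child $p'$ of $p$,
\[
q_i^{p'}=q_i^p-\eta_k\psi_i^p+O(R_k^3)\qquad\text{on }A_i(p').
\]
\end{lemma}

\textbf{Proof.} We choose the constants recursively, starting with any choice at the root. Let $x\in A_1(p')\times A_2(p')\times A_3(p')$. By Lemma \ref{nest}, the numbers $y_1^l,y_2^l,y_3^l$ all lie in the subinterval with midpoint $y^l$. Hence $\sum_i\psi_i^p(x_i)=\zeta\cdot(x-p)$. By \eqref{taylor} and \eqref{zeta},
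\begin{align*}
\tilde c(x)-\sum_i(q_i^p-\eta_k\psi_i^p)(x_i)&=\tfrac12H_p[x-p]+\eta_k\zeta\cdot(x-p)+O(R_k^3)\\
&=\tfrac12H_p[x-p-w]-\tfrac12H_p[w]+O(R_k^3).
\end{align*}
Now $H_p[w]=O(\eta_k^2R_k^2)=O(R_k^3)$. Also, since $p'-p-w\in K_p$ and $H_p$ is Lipschitz in $p$,
\[
H_p[x-p-w]=H_p[x-p']=H_{p'}[x-p']+O(R_k^3).
\]
Comparing with \eqref{taylor} at $p'$, we see that the functions $f_i=q_i^{p'}-q_i^p+\eta_k\psi_i^p$ satisfy
\[
f_1(x_1)+f_2(x_2)+f_3(x_3)=O(R_k^3)
\]
on the whole product. Each $f_i$ therefore has oscillation $O(R_k^3)$. Choose the constants at $p'$ so that $f_1(p_1')=f_2(p_2')=0$. Then all three functions are $O(R_k^3)$. \hfill$\square$

\begin{lemma}\label{split}
The set $\tilde S$ is a strict splitting set for $\tilde c$.
\end{lemma}

\textbf{Proof.} For $x_i\in\pi_i(\tilde S)$, let $u_i(x_i)$ be the limit of $q_i^p(x_i)$ along the branch determined by $x_i$. By Lemma \ref{match}, the increment from level $k$ to level $k+1$ is $O(\eta_kR_k^2)$, and these bounds decay faster than geometrically. The limit is thus uniform, and $u_i$ is continuous. For a node $p$ of level $k$, summing the increments gives
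\begin{equation}\label{limit}
u_i=q_i^p-\eta_k\psi_i^p+O(\varepsilon_k)\qquad\text{on }\pi_i(\tilde S(p)).
\end{equation}

Let $x\in\pi_1(\tilde S)\times\pi_2(\tilde S)\times\pi_3(\tilde S)$, and put $F=\tilde c(x)-\sum_iu_i(x_i)$. If the three coordinates determine the same branch, then $x\in\tilde S$, and \eqref{taylor} along this branch gives $F=0$.

Otherwise, let $p$ be the last node common to the three branches, and $k$ its level. We must show that $F>0$. By \eqref{taylor} and \eqref{limit},
\[
F=\tfrac12H_p[x-p]+\eta_k\sum_i\psi_i^p(x_i)+O(\varepsilon_k).
\]
Put $\Delta=\dist(x-p,K_p)$ and
\[
\hat y^l=\frac{l\,y_1^l+y_3^l}{l+1},\qquad J_l=l\,\psi(y_1^l)+\psi(y_3^l)-(l+1)\psi(\hat y^l).
\]
Convexity gives $J_l\geq0$. Since $s_i-s_{i'}$ and $\lambda^l$ vanish on $K_p$, we have
\begin{equation}\label{normal}
|s_i-s_{i'}|=O(\Delta),\qquad|y_2^l-\hat y^l|=O(\Delta).
\end{equation}
The Lipschitz constant of $\psi$ is $O(R_k)$, so $\sum_i\psi_i^p(x_i)=\sum_lJ_l+O(R_k\Delta)$. By Young's inequality, a term $O(\eta_kR_k\Delta)$ is at most $\kappa\Delta^2+O(\eta_k^2R_k^2)$, and $\eta_k^2R_k^2\leq\varepsilon_k$. Using \eqref{coercive}, we arrive at
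\begin{equation}\label{lower}
F\geq\kappa\Delta^2+\eta_k\sum_lJ_l-O(\varepsilon_k).
\end{equation}

Each $x_i$ lies in the box of some child of $p$, and these three children are not all the same. By Lemma \ref{nest}, each $s_i$ is at distance at least $\delta_k\sigma_{k+1}$ from the division points of its interval, and each $y_i^l$ is at distance at least $\delta_kR_{k+1}$ from those of its interval. There are two cases.\\

{\it Case 1. For some $l$, a division point $r_0$ separates $y_1^l$ from $y_3^l$.} The slope of $\psi$ jumps by $4\theta_kR_{k+1}$ at $r_0$, so $\psi(r)-R_{k+1}|r-r_0|$ is still convex. Therefore
\begin{align*}
J_l&\geq R_{k+1}\Big(l\,|y_1^l-r_0|+|y_3^l-r_0|-(l+1)|\hat y^l-r_0|\Big)\\
&=2R_{k+1}\min\big\{l\,|y_1^l-r_0|,\ |y_3^l-r_0|\big\}\ \geq\ \delta_kR_{k+1}^2 .
\end{align*}

{\it Case 2. For every $l$, the numbers $y_1^l$ and $y_3^l$ lie in the same subinterval.} Then $\hat y^l$ lies in it too. As the three children are not all the same, either some $y_2^l$ lies in a different subinterval from $\hat y^l$, or two of the $s_i$ lie in different subintervals. In both situations, \eqref{normal} and $\sigma_{k+1}\leq R_{k+1}$ give $\delta_k\sigma_{k+1}=O(\Delta)$.\\

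In either case, \eqref{lower} and \eqref{scales2} show that $F>0$, provided $k_0$ is large. \hfill$\square$

\subsection{The measure and its marginals}

\textbf{Proof of Theorem \ref{main}.} Fix $k_0$ large enough for the preceding lemmas, and for the strict splitting set $S$ of \eqref{lift} to lie in the prescribed neighbourhood. Constants $C$ below may depend on $k_0$.

Choose a branch at random, by selecting at each level one of the children with equal probability. Let $\gamma$ be the law of its limit. We identify $\tilde S$ with $S$, and so regard $\gamma$ as a measure on either set. Counting children shows that, for some constant $C_0$ and every node $p$ of level $k$,
\begin{equation}\label{mass}
\gamma(\tilde S(p))=C_0\,\sigma_kR_k^{d-1}.
\end{equation}

{\it Step 1. The first three marginals.} By \eqref{mass}, $\gamma(\tilde S(p))\leq C|A_i(p)|$. The boxes $A_i(p)$ of level $k$ are disjoint and have diameter at most $CR_k$. For compact $D\subset\R^d$, summing over those which meet $D$ gives
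\[
\mu_i(D)\leq C\,|D+B(0,CR_k)|.
\]
Letting $k\to\infty$, we get $\mu_i(D)\leq C|D|$. Thus $\mu_i$ has a bounded density.\\

{\it Step 2. The other marginals.} Let $\alpha$ be the word of some node of level $k$, and let $S_\alpha$ be the union of the sets $\tilde S(p)$ over all nodes with this word. We claim that, for every Borel set $D\subset\R^d$,
\begin{equation}\label{key}
\gamma\big(S_\alpha\cap Z_j^{-1}(D)\big)\leq C\,\frac{\sigma_k}{\tau_k}\,|D| .
\end{equation}
By inner regularity, we may take $D$ compact. Consider the nodes $p$ of a level $k'>k$ whose words begin with $\alpha$. The number of their words is
\[
m_k\cdots m_{k'-1}=\frac{\tau_{k'}/\sigma_{k'}}{\tau_k/\sigma_k},
\]
and by \eqref{words} no point belongs to more than this number of their boxes $A_j(p)$. On the other hand, \eqref{mass} gives $\gamma(\tilde S(p))\leq C(\sigma_{k'}/\tau_{k'})|A_j(p)|$. Summing over the boxes which meet $D$, we bound the left side of \eqref{key} by
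\[
C\,\frac{\sigma_k}{\tau_k}\,|D+B(0,CR_{k'})| .
\]
The claim follows on letting $k'\to\infty$.

Taking $k=k_0$ and the empty word, we see that $\mu_j=(Z_j)_\#\gamma$ has a bounded density $\rho_j$. Together with Step 1 and Remark \ref{unique}, this proves assertion 1.\\

{\it Step 3. Dimensions.} Put $r_k=\delta_k^2\sigma_k$. By the separation noted after Lemma \ref{nest}, for large $k$ a ball of radius at most $r_k$ meets at most one of the sets $\tilde S(p)$ of level $k$. It therefore meets at most one of the sets $S_\alpha$ of that level. If $r_{k+1}<r\leq r_k$, then $r=2^{-3k^3+O(k^2)}$, and so
\[
\frac{\sigma_k}{\tau_k}=2^{-k^3+36k^2}\leq r^{1/3-o(1)}.
\]
Let $B$ be any ball of radius $r$. Since $Z_j$ is Lipschitz, it maps $B\cap\tilde S$ into a ball of radius $Cr$. Hence \eqref{key} yields $\gamma(B)\leq r^{d+1/3-o(1)}$, uniformly in the centre of $B$. This proves assertion 2.

Finally, let $n\geq4$. There are only countably many words, so \eqref{key} implies that for $\mu_j$-a.e.\ $a$ we have $\rho_j(a)>0$ and
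\[
\gamma^{j,a}(S_\alpha)\leq\frac{C}{\rho_j(a)}\,\frac{\sigma_k}{\tau_k}
\]
for every level $k$ and every word $\alpha$ of that level. We may also assume that $\gamma^{j,a}$ is concentrated on $S$. For such $a$, every ball $B$ of radius $r$ satisfies $\gamma^{j,a}(B)\leq r^{1/3-o(1)}$, again uniformly in its centre. Thus $\dim\gamma^{j,a}\geq\frac13$, which is assertion 3. \hfill$\square$

\end{document}
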